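# A Square-Root Proof of Smoothed Learning for Concepts with Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos (COLT 2024) proved that concepts with low intrinsic dimension and bounded Gaussian surface area are learnable in the smoothed agnostic model under every strictly sub-exponential marginal. We give a short proof of this theorem.

The Gaussian smoothing of a bounded function is a quadratic form in the square root of the Gaussian density. It therefore suffices to approximate that square root in $L_2$, and Plancherel's theorem reduces this task to the Taylor estimate for $e^{it}$. The argument needs no surface-area assumption, no truncation of the inputs and no theorem from approximation theory. For concepts of intrinsic dimension $k$ under sub-Gaussian marginals, it gives runtime $d^{O((k+\log(1/\epsilon))/\sigma^2)}$.

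We also derive their companion theorem for bounded marginals from a kernel identity, with sample complexity $e^{1/\sigma^2}\,\mathrm{poly}(1/\epsilon)$ for arbitrary concepts.

## 1 Introduction

An agnostic learner receives samples from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and must predict nearly as well as the best concept in a given class. Under complexity assumptions this is intractable even for halfspaces [Dan16]. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [CKKMS24] proposed a weaker benchmark, in which the competing concept is evaluated at a noisy copy of the input.

**Definition 1.1 (Smoothed Optimality [CKKMS24]).** For $h,f:\mathbb R^d\to\{\pm1\}$ and $\sigma>0$, let
$$\mathrm{err}(h)=\Pr_{(x,y)\sim D}[h(x)\ne y],\qquad \mathrm{err}_\sigma(f)=\Pr_{(x,y)\sim D,\ z\sim\mathcal N_d}[f(x+\sigma z)\ne y].$$
For a class $\mathcal F$, let $\mathrm{opt}_\sigma=\inf_{f\in\mathcal F}\mathrm{err}_\sigma(f)$. An algorithm *learns $\mathcal F$ in the $\sigma$-smoothed setting* if, with probability at least $1-\delta$, its output $h$ satisfies $\mathrm{err}(h)\le\mathrm{opt}_\sigma+\epsilon$.

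**Concepts with Low Intrinsic Dimension.** Let $\mathcal F(k)$ be the class of all Borel $f:\mathbb R^d\to\{\pm1\}$ such that $f(x)=f(\mathrm{proj}_U x)$ for some subspace $U$ of dimension at most $k$. The theorems of [CKKMS24] concern the subclass $\mathcal F(k,\Gamma)$ of concepts whose translates and dilates all have Gaussian surface area at most $\Gamma$. Shrinking the class can only increase $\mathrm{opt}_\sigma$, so a learner for $\mathcal F(k)$ also learns $\mathcal F(k,\Gamma)$.

**Earlier Proofs.** The central step is to approximate the smoothed concept by a low-degree polynomial.

- The original proof uses the Ledoux–Pisier inequality and a change of measure to the Laplace distribution. It then multiplies two approximations of exponentials, one of them from [AA22], and controls the resulting tails.
- Koehler and Wu [KW25] removed the dependence on $\Gamma$ and treated a wider family of marginals. They prove a quantitative Denjoy–Carleman theorem by complex analysis and derive approximation bounds from it, first in one dimension and then in several.
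- Since the smoothed concept is Lipschitz, one can also combine the multivariate Jackson theorem [NS64] with a bound on the growth of polynomials outside a ball. This method is used for related problems in [CKLS25, KSV26] and gives degree polynomial in $1/\epsilon$.
- When the marginal is exactly Gaussian, a short Hermite expansion suffices [DK26].

This leaves the following question.

> *Is there a direct and elementary proof that covers all strictly sub-exponential marginals?*

We give one. The polynomial is explicit, and its analysis uses Plancherel's theorem, Taylor's remainder and the Cauchy–Schwarz inequality.

### 1.1 Our Results

#### 1.1.1 Main Results: Smoothed Learning under Concentration

**Theorem 1.2 (Sub-Gaussian – Informal, see also Theorem 3.6).** *Let $\sigma\in(0,1)$ and let the $x$-marginal of $D$ be sub-Gaussian with constant scale. Then $\mathcal F(k)$ can be learned in the $\sigma$-smoothed setting from $N=d^{O((k+\log(1/\epsilon))/\sigma^2)}\log(1/\delta)$ samples in time $\mathrm{poly}(d,N)$.*

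The formal statement covers every $(\alpha,\lambda)$-strictly sub-exponential marginal (Definition 3.2). There the exponent of $d$ is at most $(k\lambda/(\sigma\epsilon))^{O(1+1/\alpha)}$. It therefore implies the main theorem of [CKKMS24], whose exponent is $\mathrm{poly}\big((k\lambda\Gamma/(\sigma\epsilon))^{(1+1/\alpha)^3}\big)$.

For sub-Gaussian marginals, the exponent in [KW25] is $\tilde O(k/\sigma^2)\log(1/\epsilon)$, as quoted in [DK26]. For halfspaces and $\sigma\ge\epsilon$, statistical query algorithms need exponent $\Omega(1/\sigma^2+\log(1/\epsilon))$ [DK26].

**Theorem 1.3 (Bounded – Informal, see also Theorem 3.7).** *Let the $x$-marginal of $D$ be supported on the unit ball. Then the class of all Borel concepts can be learned in the $\sigma$-smoothed setting from $N=O(e^{1/\sigma^2}\epsilon^{-3}\log(1/\delta))$ samples in time $\mathrm{poly}(d,N)$.*

This implies the second theorem of [CKKMS24], which learns $\mathcal F(k,\Gamma)$ from $k^{\tilde O((\Gamma/\epsilon)^4/\sigma^2)}\log(1/\delta)$ samples. In both comparisons we use the usual conventions that $\lambda,\Gamma\ge1$ and that the base of an exponential bound is at least $2$.

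#### 1.1.2 Applications

Combining Theorem 1.3 with the margin reduction of [CKKMS24] gives the following.

**Corollary 1.4 (Informal, see also Corollary 4.1).** *On the unit ball, intersections of $k$ halfspaces can be agnostically learned with margin $\gamma\le 1$ from $(k/\epsilon)^{O(1/\gamma^2)}\log(1/\delta)$ samples.*

The corresponding bound in [CKKMS24] is $k^{\mathrm{poly}(\log k/(\gamma\epsilon))}\log(1/\delta)$.

### 1.2 Technical Overview

As in earlier work, the learner is $L_1$ polynomial regression [KKMS08]. After projecting to the relevant subspace and rescaling, we must approximate
$$G(u)=\int_{\mathbb R^k} g(w)\,\varphi(w-u)\,dw,$$
where $\varphi$ is the standard Gaussian density and we know only that $|g|\le1$.

**From Densities to Their Square Roots.** Since $g$ is merely bounded, we need to approximate the density $\varphi(\cdot-u)$ in $L_1(dw)$. This norm is hard to read off from a Fourier transform. Passing to $L_2$ in the usual way requires restricting to a bounded region and paying for its volume.

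Instead we write $G(u)=\int g\,\psi_u^2$, where $\psi_u=\sqrt{\varphi(\cdot-u)}$ is a unit vector in $L_2$. If $q_u$ is close to $\psi_u$ in $L_2$, then $|q_u|^2$ is close to $\psi_u^2$ in $L_1$, with no dependence on the dimension. If $q_u$ is a polynomial in $u$, then so is $\int g\,|q_u|^2$.

**From Translations to One Exponential.** On the Fourier side, translation by $u$ is multiplication by $e^{-i\xi\cdot u/2}$, and the frequency $\xi$ is weighted by a standard Gaussian. We discard large frequencies, whose total weight is small. At the remaining frequencies we replace the exponential by its Taylor polynomial. The error is then a moment of the scalar $\xi\cdot u$, which the tail assumption controls.

**Origins of the Ideas.** Smoothing with a band-limited kernel and then applying Taylor's theorem is the FT-mollification method; see [DKN10], and [KKM13] for its use in learning. The kernel of [DKN10] is itself the squared modulus of a band-limited function. Separating low and high frequencies is also central to [KW25]. Squaring polynomial amplitudes is familiar from the quantum polynomial method [BBCMW01], and square roots of Gaussian density ratios are approximated by polynomials for density estimation in [PSD26]. Our contribution is to take the square root of the noise density itself, so that the whole approximation error is computed by one application of Plancherel's theorem.

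For bounded marginals, we read the Gaussian change of measure used in [CKKMS24] as a feature map. The resulting identity is standard in the study of Gaussian mixtures (cf. [WY20]), and kernel regression with absolute loss was used for agnostic learning in [SSS11].

## 2 Preliminaries and Notation

**Notation.** We assume $d\ge2$, $k\le d$ and $\epsilon,\delta\in(0,1/2]$, which loses no generality. We write $\mathcal N_k$ for the standard Gaussian on $\mathbb R^k$ and $\varphi$ for its density. Vectors carry the Euclidean norm $\|\cdot\|$, and $\|\cdot\|_{L_2}$ is the norm of complex $L_2(\mathbb R^k)$ under Lebesgue measure. As in [CKKMS24], runtimes ignore numerical precision.

**Smoothing and Rounding.** For a concept $f$, let $F(x)=\mathbf E_{z\sim\mathcal N_d}[f(x+\sigma z)]$. Since $|F|\le1$ and $y=\pm1$,
$$\mathbf E\,|F(x)-y|=\mathbf E\,[1-yF(x)]=2\,\mathrm{err}_\sigma(f).\tag{1}$$
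Let $\tau$ be uniform on $[-1,1]$. For $a\in\mathbb R$ and $y=\pm1$, the event $\mathrm{sign}(a-\tau)\neq y$ requires $\tau$ to lie between $a$ and $y$. Hence, as observed in [KKMS08],
$$\Pr_\tau[\mathrm{sign}(a-\tau)\ne y]\le\tfrac12|a-y|.\tag{2}$$

**Fourier Transform.** We use the normalization
$$\hat h(\xi)=(4\pi)^{-k/2}\int e^{-i\xi\cdot w/2}\,h(w)\,dw.$$
By Plancherel's theorem, this extends to a unitary map of $L_2(\mathbb R^k)$. It fixes $\sqrt\varphi$, because $\int_{\mathbb R}e^{-i\xi w/2}e^{-w^2/4}\,dw=\sqrt{4\pi}\,e^{-\xi^2/4}$. Thus $\psi_u(w)=\sqrt{\varphi(w-u)}$ satisfies
$$\|\psi_u\|_{L_2}=1,\qquad \hat\psi_u(\xi)=e^{-i\xi\cdot u/2}\sqrt{\varphi(\xi)}.\tag{3}$$

**Generalization.** We use the following form of the VC inequality (see [Ver18, Section 8.3]). Let $\mathcal H$ consist of the signs of the functions in a real vector space of dimension at most $V$. Let $\widehat{\mathrm{err}}$ denote empirical error on $n$ independent samples. Then, for an absolute constant $C_0$,
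$$\mathbf E\sup_{h\in\mathcal H}|\mathrm{err}(h)-\widehat{\mathrm{err}}(h)|\le C_0\sqrt{V/n}.\tag{4}$$

## 3 Smoothed Learning under Concentration

Section 3.1 treats bounded marginals. Section 3.2, which is independent of it, contains the main argument. Section 3.3 derives the learning theorems.

### 3.1 Kernel Representation: Bounded Marginals

For bounded marginals no approximation is needed. In the real Hilbert space $H=L_2(\mathcal N_d)$, let
$$\Phi_x(z)=\exp\Big(\frac{x\cdot z}{\sigma}-\frac{\|x\|^2}{2\sigma^2}\Big).$$

**Proposition 3.1 (Smoothed Concepts Are Linear).** *We have $\langle\Phi_x,\Phi_{x'}\rangle_H=e^{x\cdot x'/\sigma^2}$. For every Borel concept $f$, there is a unit vector $w^*\in H$ such that $F(x)=\langle w^*,\Phi_x\rangle_H$ for all $x$.*

*Proof.* The first claim follows from $\mathbf E\,e^{a\cdot z}=e^{\|a\|^2/2}$. For the second, $\Phi_x$ is the density of $\mathcal N(x/\sigma,I)$ with respect to $\mathcal N_d$, so we may take $w^*(z)=f(\sigma z)$. ∎

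### 3.2 Polynomial Approximation: Strictly Sub-Exponential Marginals

**Definition 3.2 ([CKKMS24]).** Let $\alpha,\lambda>0$. A random vector $x$ is *$(\alpha,\lambda)$-strictly sub-exponential* if $\Pr[|v\cdot x|>t]\le2e^{-(t/\lambda)^{1+\alpha}}$ for all unit vectors $v$ and all $t\ge0$. The sub-Gaussian case is $\alpha=1$.

**Proposition 3.3 (Polynomial Approximation of Smoothed Concepts).** *Let $x$ be $(\alpha,\lambda)$-strictly sub-exponential and let $f\in\mathcal F(k)$. Put*
$$L=2\ln(6/\epsilon),\qquad m=\Big\lceil e\,\big(4\lambda\sqrt{k+L}/\sigma\big)^{1+1/\alpha}+L\Big\rceil.$$
*Then some polynomial $P$ of degree less than $2m$ satisfies $\mathbf E\,|F(x)-P(x)|\le\epsilon$.*

The proposition is the following lemma with a choice of parameters.

**Lemma 3.4 (Square-Root Lemma).** *Let $g:\mathbb R^k\to[-1,1]$ be Borel and let $G(u)=\mathbf E_{z\sim\mathcal N_k}[g(u+z)]$. For every integer $m\ge1$ and every $B>0$, there is a real polynomial $p$ of degree less than $2m$ such that every random vector $u$ in $\mathbb R^k$ satisfies*
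$$\mathbf E\,|G(u)-p(u)|\le2\eta+\eta^2,\qquad\text{where}\quad \eta^2=\Pr_{\xi\sim\mathcal N_k}[\|\xi\|>B]+\sup_{\|\xi\|\le B}\frac{\mathbf E_u\,(\xi\cdot u/2)^{2m}}{(m!)^2}.$$

*Proof.* Define $q_u\in L_2(\mathbb R^k)$ by truncating (3):
$$\hat q_u(\xi)=\mathbf 1\{\|\xi\|\le B\}\,\sqrt{\varphi(\xi)}\,\sum_{j<m}\frac{(-i\xi\cdot u/2)^j}{j!}.$$
Expanding the powers gives $q_u=\sum_{|a|<m}u^a c_a$, where $a$ ranges over multi-indices and the functions $c_a\in L_2(\mathbb R^k)$ do not depend on $u$. Hence
$$p(u)=\int g\,|q_u|^2=\sum_{a,b}u^{a+b}\,\mathrm{Re}\int g\,c_a\overline{c_b}$$
is a real polynomial of degree less than $2m$.

Let $\Delta(u)=\|q_u-\psi_u\|_{L_2}$. Since $G(u)=\int g\,\psi_u^2$ and $|g|\le 1$, Cauchy–Schwarz gives
$$|G(u)-p(u)|\le\int\big|\,|q_u|^2-\psi_u^2\,\big|\le\int\big(2\psi_u|q_u-\psi_u|+|q_u-\psi_u|^2\big)\le2\Delta(u)+\Delta(u)^2.$$
For real $t$, Taylor's theorem gives $|e^{it}-\sum_{j<m}(it)^j/j!|\le|t|^m/m!$. By Plancherel's theorem and (3),
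$$\Delta(u)^2=\|\hat q_u-\hat\psi_u\|_{L_2}^2\le\int_{\|\xi\|>B}\varphi(\xi)\,d\xi+\int_{\|\xi\|\le B}\frac{(\xi\cdot u/2)^{2m}}{(m!)^2}\,\varphi(\xi)\,d\xi.$$
Averaging over $u$ yields $\mathbf E\,\Delta^2\le\eta^2$, and therefore also $\mathbf E\,\Delta\le\eta$. ∎

*Proof of Proposition 3.3.* Let $A$ be a $d\times k$ matrix with orthonormal columns whose span contains the relevant subspace of $f$. Put $g(w)=f(\sigma Aw)$ and $u=A^\top x/\sigma$. Then $f(x+\sigma z)=g(u+A^\top z)$ and $A^\top z\sim\mathcal N_k$, so $F(x)=G(u)$. Apply Lemma 3.4 with $B=2\sqrt{k+L}$, and let $P(x)=p(A^\top x/\sigma)$. It remains to bound the two terms of $\eta^2$.

For the first term, $\mathbf E\,e^{\|\xi\|^2/4}=2^{k/2}$, so Markov's inequality gives
$$\Pr[\|\xi\|>B]\le2^{k/2}e^{-k-L}\le e^{-L}.$$

For the second term, let $W$ be a standard exponential variable and $v$ a unit vector. The tail of $|v\cdot x|$ is at most twice that of $\lambda W^{1/(1+\alpha)}$. By Jensen's inequality and $\mathbf E\,W^{2m}=(2m)!\le4^m(m!)^2$,
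$$\mathbf E\,(v\cdot x)^{2m}\le2\lambda^{2m}\big((2m)!\big)^{1/(1+\alpha)}\le2(2\lambda)^{2m}(m!)^{2/(1+\alpha)}.$$
Now $\xi\cdot u=(A\xi)\cdot x/\sigma$ and $\|A\xi\|=\|\xi\|$. Using $m!\ge(m/e)^m$, we obtain for $\|\xi\|\le B$
$$\frac{\mathbf E\,(\xi\cdot u/2)^{2m}}{(m!)^2}\le2\left(\frac{\lambda B}{\sigma}\Big(\frac em\Big)^{\alpha/(1+\alpha)}\right)^{2m}\le2\cdot4^{-m}\le2e^{-L}.$$
The last two steps use $m\ge e(2\lambda B/\sigma)^{1+1/\alpha}$ and $m\ge L$.

Thus $\eta^2\le3e^{-L}\le(\epsilon/3)^2$, and so $2\eta+\eta^2\le\epsilon$. ∎

### 3.3 Efficient Algorithms

The remaining steps are standard. It suffices to control the expected error, by the following repetition argument from [KKMS08], which we prove in Appendix A.

**Lemma 3.5 (Confidence Amplification).** *Suppose that a learner uses $n$ samples and outputs $h$ with $\mathbf E\,\mathrm{err}(h)\le\mathrm{opt}_\sigma+\epsilon/4$. Then $O(\epsilon^{-1}\log(1/\delta))$ independent runs followed by validation achieve error at most $\mathrm{opt}_\sigma+\epsilon$ with probability at least $1-\delta$. The total number of samples is $O((n\epsilon^{-1}+\epsilon^{-3})\log(1/\delta))$.*

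**Theorem 3.6.** *Let the $x$-marginal of $D$ be $(\alpha,\lambda)$-strictly sub-exponential, and let $\sigma>0$. Then $\mathcal F(k)$ can be learned in the $\sigma$-smoothed setting from $N=d^{O(\ell)}\log(1/\delta)$ samples in time $\mathrm{poly}(d,N)$, where*
$$\ell=\left(\frac{C\lambda\sqrt{k+\log(1/\epsilon)}}{\sigma}\right)^{1+1/\alpha}+\log(1/\epsilon)$$
*and $C$ is an absolute constant.*

*Proof.* Take $m=O(\ell)$ from Proposition 3.3, applied with accuracy $\epsilon/4$. The polynomials of degree less than $2m$ form a space of dimension at most $V=(d+1)^{2m}$. Draw $n=\lceil64C_0^2V/\epsilon^2\rceil$ samples, and use linear programming to find a polynomial $Q$ in this space that minimizes $\sum_i|Q(x_i)-y_i|$. Output $h=\mathrm{sign}(Q-\tau)$, with $\tau$ uniform on $[-1,1]$.

Fix $f\in\mathcal F(k)$ and let $P$ be its approximating polynomial. By (2), the optimality of $Q$, and (1),
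$$\mathbf E\,\widehat{\mathrm{err}}(h)\le\mathbf E\,\frac1{2n}\sum_i|Q(x_i)-y_i|\le\tfrac12\,\mathbf E\,|P(x)-y|\le\mathrm{err}_\sigma(f)+\epsilon/8.$$
By (4), $\mathbf E\,\mathrm{err}(h)\le\mathrm{err}_\sigma(f)+\epsilon/4$. Take the infimum over $f$ and apply Lemma 3.5. Since $\ell\ge\log(1/\epsilon)$, the powers of $1/\epsilon$ are absorbed in $d^{O(\ell)}$. ∎

**Theorem 3.7.** *Let the $x$-marginal of $D$ be supported on the unit ball, and let $\sigma>0$. Then the class of all Borel concepts can be learned in the $\sigma$-smoothed setting from $N=O(e^{1/\sigma^2}\epsilon^{-3}\log(1/\delta))$ samples in time $\mathrm{poly}(d,N)$.*

*Proof.* We run online gradient descent [Zin03] in $H$. Put $K=e^{1/(2\sigma^2)}$, so that $\|\Phi_x\|_H\le K$ on the unit ball. Let $n=\lceil4K^2/\epsilon^2\rceil$ and $\theta=1/(K\sqrt n)$. Starting from $w_1=0$, process independent samples $(x_t,y_t)$ for $t=1,\dots,n$ by setting
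$$Q_t(x)=\langle w_t,\Phi_x\rangle_H,\qquad s_t=\mathrm{sign}(y_t-Q_t(x_t)),\qquad w_{t+1}=w_t+\theta s_t\Phi_{x_t}.$$
By Proposition 3.1, $Q_t(x)=\theta\sum_{j<t}s_je^{x_j\cdot x/\sigma^2}$, which can be evaluated in time $O(dn)$. Output $h=\mathrm{sign}(Q_t-\tau)$, with $t$ uniform in $\{1,\dots,n\}$ and $\tau$ uniform on $[-1,1]$.

Fix a concept $f$ and its unit vector $w^*$. We have
$$s_t\langle w_t-w^*,\Phi_{x_t}\rangle_H=s_t\big(Q_t(x_t)-F(x_t)\big)\le|F(x_t)-y_t|-|Q_t(x_t)-y_t|.$$
Consequently,
$$\|w_{t+1}-w^*\|_H^2\le\|w_t-w^*\|_H^2+2\theta\big(|F(x_t)-y_t|-|Q_t(x_t)-y_t|\big)+\theta^2K^2.$$
Summing over $t$ and using $\|w_1-w^*\|_H=1$ gives
$$\frac1n\sum_t\big(|Q_t(x_t)-y_t|-|F(x_t)-y_t|\big)\le\frac1{2\theta n}+\frac{\theta K^2}2=\frac K{\sqrt n}\le\frac\epsilon2.$$
Since $Q_t$ is independent of $(x_t,y_t)$, taking expectations and using (1) and (2) yields $\mathbf E\,\mathrm{err}(h)\le\mathrm{err}_\sigma(f)+\epsilon/4$. Take the infimum over $f$ and apply Lemma 3.5. ∎

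## 4 Applications

**Learning with Margin.** For a class $\mathcal C$ and $\gamma>0$, let
$$\text{margin-opt}_\gamma=\inf_{f\in\mathcal C}\ \Pr_{(x,y)\sim D}\big[f(x+v)\ne y\text{ for some }\|v\|\le\gamma\big].$$
The reduction below is that of [CKKMS24]; only the learner is different.

**Corollary 4.1.** *Let $\mathcal C$ be the class of intersections of $k$ halfspaces, and let the $x$-marginal of $D$ be supported on the unit ball. Then error at most $\text{margin-opt}_\gamma+\epsilon$ can be achieved with probability $1-\delta$ from $N=O\big((2k/\epsilon)^{2/\gamma^2}\epsilon^{-3}\log(1/\delta)\big)$ samples in time $\mathrm{poly}(d,N)$.*

*Proof.* Suppose that $f\in\mathcal C$ equals $y$ on the ball of radius $\gamma$ about $x$. If $y=1$, then each of the $k$ bounding hyperplanes is at distance at least $\gamma$ from $x$. If $y=-1$, then one hyperplane separates this ball from the convex set $f^{-1}(1)$. In either case, the Gaussian tail bound gives $\Pr_z[f(x+\sigma z)\ne y]\le ke^{-\gamma^2/(2\sigma^2)}$.

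Choosing $\sigma^{-2}=2\ln(2k/\epsilon)/\gamma^2$ therefore gives $\mathrm{opt}_\sigma\le\text{margin-opt}_\gamma+\epsilon/2$. Apply Theorem 3.7 with accuracy $\epsilon/2$. ∎

## 5 Conclusion and Open Problems

Taking the square root of the noise density reduces smoothed learning to approximating $e^{it}$ along one-dimensional projections of the input. We close with two questions.

First, what is the optimal exponent for sub-Gaussian marginals? For halfspaces, our upper bound is $O(\log(1/\epsilon)/\sigma^2)$, while the lower bound of [DK26] is the sum of the two factors.

Second, how far does the argument extend? Lemma 3.4 holds with the same proof for any noise density $\nu$, provided $\xi$ is drawn from the density $|\widehat{\sqrt\nu}|^2$. On the other hand, our Taylor estimate needs $\alpha>0$, so we do not recover the results of [KW25] for sub-exponential marginals or under Carleman's condition. Would a different univariate polynomial give optimal bounds there?

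## Appendix A: Deferred Proof from Section 3

*Proof of Lemma 3.5.* By Markov's inequality, one run has error above $\mathrm{opt}_\sigma+\epsilon/2$ with probability at most
$$\frac{\mathrm{opt}_\sigma+\epsilon/4}{\mathrm{opt}_\sigma+\epsilon/2}\le1-\frac\epsilon6.$$
So, except with probability $\delta/2$, one of $r=\lceil6\epsilon^{-1}\ln(2/\delta)\rceil$ independent runs has error at most $\mathrm{opt}_\sigma+\epsilon/2$.

Draw $\lceil8\epsilon^{-2}\ln(4r/\delta)\rceil$ fresh samples. By Hoeffding's inequality and a union bound, they estimate all $r$ errors to within $\epsilon/4$, except with probability $\delta/2$. The hypothesis with the smallest estimate then has error at most $\mathrm{opt}_\sigma+\epsilon$. ∎
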